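\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ra}{R_{\textsf{avg}}}
\newcommand{\Rw}{R_{\textsf{wc}}}
\newcommand{\Rau}{R^{\textsf{u}}_{\textsf{avg}}}
\newcommand{\Rwu}{R^{\textsf{u}}_{\textsf{wc}}}
\newcommand{\bH}{\bar H}

\begin{document}
\title{A Square-Root Law for Data Shuffling with Crashing Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded data shuffling saves communication by placing side information at the workers once and maintaining it from then on. We ask what shuffling costs when up to $f$ of the $K$ workers lose their storage in each iteration and must rebuild it from the master's broadcasts. The overhead then has a floor that no storage can remove. For random shuffles and arbitrary codes we determine this floor to within $f$ data batches. It is $(1+o(1))\sqrt{2fK/\pi}$ batches per iteration as $f/K\to0$. For worst-case shuffles and uncoded storage we determine the floor exactly, and for $K=2,3$ with one crash per iteration we find the entire tradeoff. We also characterize the tradeoff for all parameters within a constant factor. Its threshold is a storage of $\sqrt{K/f}$ batches: well below it crashes are asymptotically free, and well above it further storage is asymptotically useless.
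\end{abstract}

\section{Introduction}

In distributed learning, a master node repeatedly divides a data-set of $N$ points into $K$ random batches, one for each worker. Delivering these batches is expensive, but spare storage at the workers allows one coded broadcast to serve several of them. Attia and Tandon \cite{AT16} formulated the resulting tradeoff between storage and communication. A distinctive feature of their model is the storage update constraint: after the initial placement, a worker may store only what it can compute from its old storage and the current broadcast. Their schemes reproduce the structure of the placement in every iteration at no extra cost.

This requires that no worker ever loses its storage. Machines in a large cluster, however, fail, are preempted, and are replaced. Consider the most favorable case, where every worker has room for the whole data-set, so that shuffling normally costs nothing. Suppose that one worker is wiped in each iteration. Refilling it at once costs $K$ batches. Sending it only its assignment costs one batch, but leaves it short of data in later iterations, and such workers accumulate. What is the least cost that can be sustained?

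The answer is of order $\sqrt K$ batches. Our contributions, for up to $f$ crashes per iteration, are the following.

\noindent$\bullet$ For random shuffles, we prove a converse that holds for arbitrary, possibly nonlinear, codes and unlimited storage. It shows that an uncoded retransmission rule is within $f$ batches of optimal. Coding can strictly improve on this rule, but it cannot change the leading term $\sqrt{2fK/\pi}$.

\noindent$\bullet$ For worst-case shuffles and uncoded storage, we find the floor exactly for all $K$ and $f$. For $f=1$ we find the complete tradeoff in the two cases $K=2,3$ treated in \cite{AT16}.

\noindent$\bullet$ For any storage, we determine the overhead within a constant factor, and show that a vanishing fraction of the data-set per worker suffices to approach the floor.

\textbf{Related Work:} Coded shuffling was introduced in \cite{Lee}. The results of \cite{AT16} were extended to more workers in \cite{AT18}, and Elmahdy and Mohajer \cite{EM} found the exact worst-case tradeoff for uncoded storage. Shuffling without a master is studied in \cite{Wan}. In these formulations, storage is never lost. Coded data rebalancing \cite{KLN} does treat departing and arriving nodes, but it restores the placement after each event and has no stream of demands to serve. In online coded caching \cite{PMN} the files change rather than the users, and in \cite{MT} some users are absent from a single delivery.

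The closest precedents for our schemes come from video-on-demand. Combining periodic multicasts with individual patches gives a square-root bandwidth law (see \cite{EVZ}). For non-sequential access, square-root lower bounds follow from a renewal analysis of the rule that multicasts each segment as late as possible \cite{JB,TEV}. We adapt these two ideas, and claim no novelty for that rule or its renewal analysis. Those bounds count uncoded transmissions of each segment. Such counting is invalid for coded systems, as Example~\ref{ex:two} shows, and our main technical contribution is a converse that covers them. It uses the successive decoding argument of \cite[Lemma~2]{YMA} and the monotonicity behind Han's inequality \cite{Han}, the latter in the spirit of the pinning lemma \cite{Mon}. We also use the acyclic bound of index coding \cite{BBJK} and the delivery scheme of \cite{MN}. All of these tools are proved below in the form needed.

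\section{System Model}

The master holds $A=(x_1,\ldots,x_N)$, where the points are independent uniform strings of $d$ bits. A scheme may choose $d$. There are $K\ge2$ workers, and the batch size $q=N/K$ is an integer. The shuffle $\pi_t=(A^t_1,\ldots,A^t_K)$ at iteration $t\geq 0$ is an ordered partition of the points into batches of size $q$. Worker $k$ has storage $Z^t_k$ of at most $Sd$ bits, where $q\le S\le N$. The initial storage $Z^0_k$ is placed free of charge.

At the start of iteration $t\ge1$, a set $C_t$ of at most $f$ workers \textit{crashes}. These workers restart, or are replaced, with empty storage. Thus worker $k$ enters iteration $t$ with
\[
\tilde Z_k^{t-1}=\begin{cases}\emptyset,&k\in C_t,\\ Z_k^{t-1},&k\notin C_t.\end{cases}
\]
The history $\mathcal H_t=(\pi_0,\ldots,\pi_t,C_1,\ldots,C_t)$ is known to all nodes. Its description does not grow with $d$ and is not charged. Entropies are computed for a fixed history.

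\subsection{Data Delivery Phase}
The master broadcasts $X^t=\phi(\mathcal H_t,A)$, a string of $R_td$ bits whose length is determined by $\mathcal H_t$. All workers receive it, including those in $C_t$.

\subsection{Storage Update Phase}
Each worker forms its new storage, which must determine its batch:
\begin{equation}\label{eq:update}
Z_k^t=\mu_k(\mathcal H_t,X^t,\tilde Z_k^{t-1}),\qquad H(A_k^t|Z_k^t)=0.
\end{equation}
The second condition is also imposed at $t=0$. Storage is \textit{uncoded} if every $Z_k^t$ is a subset of the bits of $A$, at positions determined by the history. The broadcasts may be coded in either case.

\begin{definition}[\textbf{Communication Overhead}]
The worst-case overhead of a scheme is the supremum of $R_t$ over all iterations and histories. Its average overhead is
\[
\sup_{C_1,C_2,\ldots}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[R_t],
\]
where the crash sequence is fixed and the shuffles are independent and uniform. The infima over all schemes are $\Rw(f,S)$ and $\Ra(f,S)$. The infima over schemes with uncoded storage are $\Rwu(f,S)$ and $\Rau(f,S)$.
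\end{definition}

Of these four quantities, $\Ra$ is the smallest and $\Rwu$ the largest. All are nondecreasing in $f$ and nonincreasing in $S$. As in \cite{AT16}, two schemes can be combined by memory sharing, that is, by running them on separate parts of each point.

For $1\le f\le K$, define
\[
p=\frac fK,\qquad \theta_j=\prod_{i=1}^j(1-ip)^+,\qquad Q=\sum_{j\ge0}\theta_j,\qquad
\Gamma=N\min_{P\in\{1,2,\ldots\}}\left(\frac1P+\frac{p(P-1)}2\right),
\]
where $z^+=\max(z,0)$ and $\theta_0=1$. For $f=1$, the number $Q$ is Ramanujan's function $Q(K)$ from the birthday problem. We will need some elementary estimates.

\begin{claim}\label{cl:est}
We have $1/\sqrt p\le Q\le1+\sqrt{\pi/(2p)}$, and $Q\sqrt p\to\sqrt{\pi/2}$ as $p\to0$. Moreover, $\sqrt{2p}-p/2\le\Gamma/N\le\sqrt{2p}$.
\end{claim}
\begin{proof}
Since $\theta_{i+j}\le\theta_i\theta_j$,
\[
1=\sum_{j\ge0}(\theta_j-\theta_{j+1})\le p\sum_{j\ge0}(j+1)\theta_j=p\sum_{i,j\ge0}\theta_{i+j}\le pQ^2.
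\]
The upper bound on $Q$ follows from $\theta_j\le e^{-pj^2/2}$ by comparison with an integral. For fixed $z\geq0$ we have $\theta_{\lfloor z/\sqrt p\rfloor}\to e^{-z^2/2}$, so Fatou's lemma gives the matching lower limit. For $\Gamma$, use $1/P+pP/2\ge\sqrt{2p}$ in one direction and $P=\lceil\sqrt{2/p}\rceil$ in the other.
\end{proof}

\section{Main Results}

Throughout this section, $1\le f\le K$ and $N$ is any multiple of $K$.

\begin{theorem}\label{th:avg}
For every storage $S$ and arbitrary codes,
\begin{equation}\label{eq:main}
\Ra(f,S)\ge\frac N{Q+1}.
\end{equation}
With full storage, $\Ra(f,N)\le\Rau(f,N)=N/Q$. The two bounds differ by less than $f$ batches, and
\[
\Ra(f,N)=(1+o(1))\,\frac NK\sqrt{\frac{2fK}{\pi}}\qquad\text{as } f/K\to0.
\]
\end{theorem}

\begin{theorem}\label{th:wc}
For worst-case shuffles and uncoded storage, $\Rwu(f,N)=\Gamma$. For one crash per iteration and $N/K\le S\le N$,
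\[
\Rwu(1,S)=\begin{cases}
\max\left\{\frac{3N}2-S,\ \frac{3N}4\right\},&K=2,\\[3pt]
\max\left\{\frac{3N}2-\frac{3S}2,\ \frac{2N}3\right\},&K=3.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{th:all}
Let $R$ be any of the four optimal overheads, and let $N/K\le S\le N$. Then
\begin{gather}
R(0,S)\le R(f,S)\le R(0,S)+\Gamma,\label{eq:add}\\
\frac1{27}\max\left\{\frac{N^2}{KS},\,N\sqrt p\right\}\le R(f,S)\le\frac{2N^2}{KS}+N\sqrt{2p}.\label{eq:order}
\end{gather}
Put $S_*=N/\sqrt{fK}$. Along any sequence of parameters:
\begin{enumerate}
\item if $S/S_*\to0$, then $R(f,S)\sim R(0,S)$;
\item if $S/S_*\to\infty$ and $p\to0$, then $\Ra(f,S)\sim\Rau(f,S)\sim N\sqrt{2p/\pi}$ and $\Rwu(f,S)\sim N\sqrt{2p}$.
\end{enumerate}
\end{theorem}

For instance, take $K=100$ workers that can each hold the whole data-set. One crash per iteration raises the optimal average overhead from zero to between $7.5$ and $8.2$ batches. For $K=3$, Theorem~\ref{th:wc} says that uncoded storage beyond $5N/9$ is of no use in the worst case, whereas the crash-free tradeoff of \cite{AT16} decreases all the way to $S=N$.

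By \cite{EM}, $\Rwu(0,S)$ is the lower convex envelope of the points $(mq,\,q(K-m)/m)$, $m=1,\ldots,K$. Theorems~\ref{th:wc} and~\ref{th:all} place $\Rwu(f,S)$ between the maximum and the sum of this value and $\Gamma$, which determines it within a factor of two.

\section{Proof of Theorem \ref{th:avg} (Random Shuffles)}

A worker has \textit{age} $a$ at iteration $t$ if its latest crash was at iteration $t-a+1$. In the \textit{round-robin} crash sequence, $C_t=\{(t-1)f+1,\ldots,tf\}$ modulo $K$. Under this sequence, exactly $\min(af,K)$ workers have age at most $a$, for every $a\le t$.

\subsection{Achievability}\label{sec:lazy}

Let $S=N$. Every worker starts with the whole data-set and keeps everything it hears. The master follows the \textit{lazy rule}: it broadcasts a point exactly when the worker assigned to it has crashed since that point was last broadcast. The initial placement counts as a broadcast at time $0$. Every worker then has its batch.

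Fix a crash sequence and a point last broadcast at time $s$. Its worker at time $s+i$ is uniform and independent of the past. If the point has not been sent in between, it is therefore sent at time $s+i$ with probability
\begin{equation}\label{eq:hazard}
|C_{s+1}\cup\cdots\cup C_{s+i}|/K\le\min(ip,1).
\end{equation}
Thus each gap between its broadcasts, given the earlier gaps, exceeds $j$ with probability at least $\theta_j$. The gaps can be coupled to dominate independent variables with tail $\theta_j$, whose mean is $Q$. By the elementary renewal theorem, the expected number of broadcasts of the point up to time $T$ is at most $T/Q+o(T)$. Hence $\Rau(f,N)\le N/Q$. Under round-robin crashes, \eqref{eq:hazard} is an equality and the lazy rule costs exactly $N/Q$.

\begin{example}[\textbf{Coding beats the lazy rule}]\label{ex:two}
Let $K=2$, $f=1$ and $S=N$, so that the lazy rule costs $2N/3$. Encode $A$ with a systematic $(3N,N)$ MDS code over $\mathbb F_{2^d}$. Reserve $N$ parity symbols for odd iterations and $N$ for even ones. Let $B_t$ be the batch of the worker that crashes at time $t$, or of worker 1 if none does. With $c=\lceil N/8\rceil$, the master sends $B_t$ and $\max\{c,\,|B_t\cap B_{t-1}|-c\}$ parity symbols.

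Since $|B_t\cup B_{t-1}|=N-|B_t\cap B_{t-1}|$, two consecutive broadcasts contain at least $N$ distinct code symbols. A worker that has just crashed stores $X^t$. Any other worker holds $A$ or $X^{t-1}$, so it can recover and store $A$. The overlap $|B_t\cap B_{t-1}|$ is hypergeometric with mean $N/4$ and variance $O(N)$. The average overhead is therefore $5N/8+O(\sqrt N)$, which is less than $2N/3$ for large $N$.
\end{example}

\subsection{Converse for arbitrary codes}

\begin{remark}[\textbf{Idea of the converse}]
We follow two measures of what the last $a$ broadcasts leave unknown: the joint entropy $h_a$ of the data, and the sum $g_a$ of the entropies of the individual points. They agree for uncoded broadcasts. Coding can make $g_a$ larger than $h_a$, which reduces the overlap between future and past broadcasts. But a large $g_a$ also makes a random batch expensive to deliver. We find weights under which this second effect always outweighs the first.
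\end{remark}

Fix any scheme, use round-robin crashes, and put $L=\lceil1/p\rceil$. For $t\ge L$ and $0\le a\le L$, let
\[
V_a^t=(X^{t-a+1},\ldots,X^t),
\]
and let $D_a^t$ consist of the points assigned at time $t$ to workers of age at most $a$. Both are empty for $a=0$. We have $|D_a^t|=apN$ for $a<L$, and $D_L^t=A$. Applying \eqref{eq:update} repeatedly from each worker's latest crash gives
\begin{equation}\label{eq:dec}
H(D_a^t|V_a^t)=0.
\end{equation}
Write $\bH$ for an entropy computed for fixed shuffles, then averaged over the shuffles and divided by $Nd$. Define
\[
\rho_t=\frac{\mathbb E[R_t]}N,\qquad h_a^t=\bH(A|V_a^t),\qquad g_a^t=\sum_{n=1}^N\bH(x_n|V_a^t),
\]
and, for $t>L$ and $1\le b<L$,
\[
e_b^t=\bH(D_b^t|D_{b-1}^t,V_{b-1}^{t-1}).
\]
Subadditivity and \eqref{eq:dec} give
\begin{equation}\label{eq:hg}
0\le h_a^t\le g_a^t\le1,\qquad h_0^t=1,\qquad h_L^t=0.
\end{equation}
From now on $t>L$.

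\smallskip\noindent\underline{\textbf{Step 1: One broadcast serves all ages.}}
For $1\le b<L$,
\begin{align*}
\bH(X^t|D_{b-1}^t,V_{b-1}^{t-1})
&\overset{(a)}=\bH(X^t,D_b^t|D_{b-1}^t,V_{b-1}^{t-1})\\
&\overset{(b)}=e_b^t+\bH(X^t|D_b^t,V_{b-1}^{t-1})
\overset{(c)}\ge e_b^t+\bH(X^t|D_b^t,V_b^{t-1}).
\end{align*}
Here $(a)$ uses \eqref{eq:dec} and $V_b^t=(V_{b-1}^{t-1},X^t)$, $(b)$ is the chain rule, and $(c)$ conditions on one more broadcast. Starting from $\rho_t\ge\bH(X^t)$, we obtain
\begin{equation}\label{eq:peel}
\rho_t\ge\sum_{b=1}^ae_b^t+\bH(X^t|D_a^t,V_a^{t-1}),\qquad0\le a<L.
\end{equation}
The last term is nonnegative, and it also satisfies
\begin{equation}\label{eq:rest}
\bH(X^t|D_a^t,V_a^{t-1})\overset{(a)}\ge\bH(X^t|V_a^{t-1})-\bH(D_a^t|V_a^{t-1})
\overset{(b)}\ge h_a^{t-1}-h_{a+1}^t-ap\,g_a^{t-1}.
\end{equation}
Step $(a)$ follows from the chain rule. In $(b)$, the first entropy equals $h_a^{t-1}-h_{a+1}^t$ because $X^t$ is a function of $A$. The second is at most $ap\,g_a^{t-1}$ by subadditivity. Indeed, each point lies in $D_a^t$ with probability $ap$, independently of the earlier shuffles, and those shuffles determine the map $A\mapsto V_a^{t-1}$.

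\smallskip\noindent\underline{\textbf{Step 2: The cost of a random batch.}}
We show that
\begin{equation}\label{eq:pin}
e_b^t\ge p\,g_b^t,\qquad1\le b<L.
\end{equation}
List the batches of $\pi_t$ by increasing age of their workers, breaking ties by index, and order each batch uniformly at random. The result $y_1,\ldots,y_N$ is a uniform ordering of the points, independent of the earlier shuffles. Let $\bH$ average over this ordering too, and put
\[
\eta_i=\bH(y_i|y_1,\ldots,y_{i-1},V_{b-1}^{t-1}).
\]
By symmetry of the ordering, $\eta_{i+1}\le\bH(y_{i+1}|y_2,\ldots,y_i,V_{b-1}^{t-1})=\eta_i$. With $m=bpN<N$, the chain rule gives
\[
e_b^t=\sum_{i=m-pN+1}^m\eta_i\ge pN\eta_{m+1}.
\]
On the other hand, $V_b^t$ determines both $V_{b-1}^{t-1}$ and $y_1,\ldots,y_m$. Hence
\[
g_b^t\le\sum_{i=m+1}^N\bH(y_i|y_1,\ldots,y_m,V_{b-1}^{t-1})=(N-m)\eta_{m+1},
\]
again by symmetry. The last two displays imply \eqref{eq:pin}.

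\smallskip\noindent\underline{\textbf{Step 3: Averaging over time.}}
Let $\rho=\limsup_T\frac1T\sum_{t\le T}\rho_t$, which we may assume finite. Choose a sequence of horizons $T\to\infty$ along which the averages of all $h_a^t$ and $g_a^t$ over $L<t\le T$ converge, and call the limits $h_a$ and $g_a$. These sequences are bounded, so replacing $t$ by $t-1$ does not change the limits. From \eqref{eq:peel}, \eqref{eq:rest} and \eqref{eq:pin},
\begin{align}
\rho&\ge p\sum_{b=1}^ag_b+h_a-h_{a+1}-ap\,g_a,\qquad0\le a<L,\label{eq:Ia}\\
\rho&\ge p\sum_{b=1}^{L-1}g_b.\label{eq:IL}
\end{align}

\smallskip\noindent\underline{\textbf{Step 4: The weights.}}
Set $U_L=1$ and, for $0\le a<L$,
\[
U_a=1+(1-ap)U_{a+1},\qquad u_a=U_a-U_{a+1}=1-apU_{a+1}.
\]
Unrolling the recursion gives $U_1=Q$ and $U_0=Q+1$. Also $u_0=1$. For $1\le a<L$, put
\begin{equation}\label{eq:delta}
\Delta_a=u_{a-1}-u_a=apU_{a+1}-(a-1)pU_a=pU_a-ap\,u_a.
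\end{equation}
All $u_a$ and $\Delta_a$ are nonnegative. To see this, note first that $u_{L-1}=1-(L-1)p\in(0,p]$. If $L\ge2$, then $U_{L-1}\ge1$ and $(L-1)p<1$ give $\Delta_{L-1}\ge p-u_{L-1}\ge0$. Subtracting consecutive instances of \eqref{eq:delta} gives
\[
\Delta_a=\bigl(1-(a-1)p\bigr)\Delta_{a+1}+2p\,u_{a+1},\qquad1\le a\le L-2.
\]
Together with $u_{a-1}=u_a+\Delta_a$, this proves nonnegativity by downward induction.

Multiply \eqref{eq:Ia} by $u_a$, sum over $a$, and add \eqref{eq:IL}. The coefficient of $\rho$ is $U_0$. For $1\le a<L$, the coefficient of $g_a$ is $pU_a-ap\,u_a=\Delta_a$, and that of $h_a$ is $u_a-u_{a-1}=-\Delta_a$. By \eqref{eq:hg},
\[
(Q+1)\rho\ \ge\ 1+\sum_{a=1}^{L-1}\Delta_a\,(g_a-h_a)\ \ge\ 1.
\]
This proves \eqref{eq:main}. The size of the storage was never used.

\subsection{Converse for uncoded storage}

Fix a scheme with uncoded storage and any sequence of shuffles and crashes. At iteration $t$, number the workers in any order. Call a bit of $A$ \textit{fresh} if, for some $k$, it belongs to $Z_k^t$ but to none of $\tilde Z_1^{t-1},\ldots,\tilde Z_k^{t-1}$. The next claim is a form of the acyclic bound \cite{BBJK}.

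\begin{claim}\label{cl:fresh}
At most $R_td$ bits are fresh at iteration $t$.
\end{claim}
\begin{proof}
Suppose we are given $X^t$ and all bits that are not fresh. We recover $Z_1^t,\ldots,Z_K^t$ in turn. A fresh bit of $\tilde Z_k^{t-1}$ must lie in $Z_j^t$ for some $j<k$, so it is already known. Thus all of $\tilde Z_k^{t-1}$ is known, and \eqref{eq:update} yields $Z_k^t$. In the end we have every fresh bit. Since the bits of $A$ are independent and uniform, their number is at most $H(X^t)$.
\end{proof}

Call the integer interval $[b,t]$ a \textit{window} of $x_n$ if, at time $t$, the point $x_n$ is assigned to a worker whose latest crash was at time $b$.

\begin{claim}\label{cl:windows}
If each $x_n$ has $\nu_n$ pairwise disjoint windows in $[1,T]$, then $\sum_{t\le T}R_t\ge\sum_n\nu_n$.
\end{claim}
\begin{proof}
In each iteration, order the workers by their latest crash, most recent first, with those that never crashed last. Take a window $[b,t]$ of $x_n$ and a bit $\beta$ of $x_n$. Let $\tau\ge b$ be the first time at which $\beta\in Z_k^\tau$ for some worker $k$ that has crashed during $[b,\tau]$. By \eqref{eq:update}, $\tau\le t$.

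Every worker $j$ up to and including $k$ in the order at time $\tau$ has crashed during $[b,\tau]$. If it crashed at $\tau$, then $\tilde Z_j^{\tau-1}$ is empty. Otherwise $\beta\notin Z_j^{\tau-1}$, by the minimality of $\tau$. So $\beta$ is fresh at time $\tau$. Each bit of $x_n$ is therefore fresh at least $\nu_n$ times, and Claim~\ref{cl:fresh} completes the proof.
\end{proof}

Each broadcast of $x_n$ under the lazy rule ends a window that began after the previous broadcast of $x_n$. These windows are disjoint. Hence, on every history, any scheme with uncoded storage sends at least as much in total as the lazy rule. Round-robin crashes now give $\Rau(f,N)\ge N/Q$.

Finally, Claim~\ref{cl:est} gives $N/Q-N/(Q+1)<N/Q^2\le pN=fq$, as well as the asymptotic formula. This proves Theorem~\ref{th:avg}.

\section{Proof of Theorem \ref{th:wc} (Worst-Case Shuffles)}

\subsection{Achievability}

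We first give a general way to protect a scheme against crashes.

\begin{claim}\label{cl:protect}
Any scheme for $f=0$ can be converted into one that tolerates $f$ crashes per iteration, has the same $S$, and increases each $R_t$ by at most $\Gamma$. Uncoded storage remains uncoded.
\end{claim}
\begin{proof}
Let $P$ attain the minimum defining $\Gamma$. Take points $P$ times as long as in the given scheme, and divide the data-set into $P$ \textit{layers}, each containing one $P$-th of every point. Call the storage and broadcasts that the given scheme would produce on a layer, in the absence of crashes, \textit{nominal}. They are functions of the shuffles and that layer. The initial storage is nominal.

\noindent\underline{\textbf{Data Delivery:}} At time $t$, the master sends layer $t\bmod P$ in full. For each other layer it sends the nominal broadcast. It also sends that layer of the batch of every worker that has crashed since the layer was last sent in full, or since time $0$ if it has not yet been sent.

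\noindent\underline{\textbf{Storage Update:}} Every worker computes its nominal storage for the layer sent in full. In each other layer, a worker that still has its nominal storage updates it as usual, and any other worker keeps only its batch.

For $1\le i<P$, at most $if$ workers lack their nominal storage in layer $(t-i)\bmod P$. The additional overhead is thus at most $N/P+\sum_{i=1}^{P-1}ifq/P=\Gamma$.
\end{proof}

With $S=N$ and no crashes, nothing needs to be sent. Claim~\ref{cl:protect} therefore gives $\Rwu(f,N)\le\Gamma$.

Now let $f=1$. The pair $(S,R)=(q,N)$ is achieved by sending everything. For a second pair, cut each point into $K$ equal pieces. Worker $k$ stores its batch and piece $k$ of every other point, which is one of the placements in \cite{AT18}. Let $c$ be the worker that crashes, with $c=1$ if none does. The master sends piece $c$ of every point and the remaining pieces of $A_c^t$. For each pair $\{j,k\}$ of other workers, it sends the XOR of the $k$-th pieces of $A_j^t$ and the $j$-th pieces of $A_k^t$.

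Worker $c$ receives its whole new storage directly. Any other worker $j$ has piece $j$ of every point, receives piece $c$, and decodes the remaining pieces of its batch from the XORs. The placement is thus restored, and we achieve
\[
S=\frac{(2K-1)N}{K^2},\qquad R=q+\frac{(K-1)q}K+\binom{K-1}2\frac qK=\frac{(K+1)q}2.
\]
This pair is $(3N/4,\,3N/4)$ for $K=2$ and $(5N/9,\,2N/3)$ for $K=3$. Both it and $(q,N)$ lie on the line $R=(3N-KS)/2$. Memory sharing and monotonicity in $S$ give the upper bounds in the theorem.

\subsection{Converse}

We first show that $\Rwu(f,S)\ge\Gamma$ for every $S$. Choose $P\ge2$ such that
\[
K'=K-\frac{fP(P-1)}2\quad\text{satisfies}\quad0\le K'<fP.
\]
Fix a partition of the data into $K$ blocks of $q$ points. For $1\le a<P$, form class $a$ from $af$ blocks, divided into $a$ groups of $f$ blocks. Class $P$ consists of the remaining $K'$ blocks, divided into $P$ possibly empty groups of at most $f$ blocks.

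Use round-robin crashes. At each time $t\ge P$, give the blocks in group $t\bmod a$ of class $a$ to distinct workers of age $a$, for $a=1,\ldots,P$. Assign the other blocks to the other workers. There are enough workers of each age: $f$ for each $a<P$, and $\min\{f,K-(P-1)f\}\ge\min\{f,K'\}$ for $a=P$.

A point of class $a$ now has a window of length $a$ ending at every $a$-th iteration from time $P$ on. These windows are disjoint. Applying Claim~\ref{cl:windows} and letting $T\to\infty$ gives
\[
\Rwu(f,S)\ge q\left(f(P-1)+\frac{K'}P\right)=N\left(\frac1P+\frac{p(P-1)}2\right)\ge\Gamma.
\]
For $f=1$, we have $\Gamma=3N/4$ if $K=2$ and $\Gamma=2N/3$ if $K=3$.

For the sloping segment we average over cyclic shuffles, as in \cite{AT18}. Let $z(k,i)d$ be the number of bits of $A_i^0$ in $Z_k^0$, so that $\sum_{i\ne k}z(k,i)\le S-q$. Take an ordering $\sigma_1,\ldots,\sigma_K$ of the workers and set $\sigma_{K+1}=\sigma_1$. At time 1, crash worker $\sigma_1$ and assign $A^1_{\sigma_k}=A^0_{\sigma_{k+1}}$. For $2\le i\le K+1$, every bit of $A^0_{\sigma_i}$ stored by none of $\sigma_2,\ldots,\sigma_{i-1}$ is fresh in this order. By Claim~\ref{cl:fresh},
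\[
R_1\ge N-\sum_{2\le j<i\le K+1}z(\sigma_j,\sigma_i).
\]
The sum has $\binom K2$ terms, each with average at most $(S-q)/(K-1)$ over all orderings. Some ordering therefore has $R_1\ge N-K(S-q)/2=(3N-KS)/2$. This proves Theorem~\ref{th:wc}.

\section{Proof of Theorem \ref{th:all} (Any Storage)}

\subsection{Achievability}

Claim~\ref{cl:protect} and monotonicity in $f$ give \eqref{eq:add}.

Next we recall the scheme of \cite{MN}. Put $r=\lfloor KS/N\rfloor-1$. Cut each point $x_n$ into equal pieces $x_{n,\mathcal T}$, indexed by the $r$-subsets $\mathcal T$ of workers. The \textit{share} of worker $k$ in $x_n$ consists of the pieces with $k\in\mathcal T$. A batch, together with shares in all points, occupies at most $(r+1)q\le S$.

Suppose that every worker in a set $\mathcal G$ holds its share in every point of a set $\mathcal B$. If each $k\in\mathcal G$ requests at most one point $x_{n_k}\in\mathcal B$, the master sends
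\[
\bigoplus_{k\in\mathcal U\cap\mathcal G}x_{n_k,\,\mathcal U\setminus\{k\}}\qquad\text{for every $(r+1)$-subset $\mathcal U$ of workers},
\]
omitting the terms of workers with no request. Each requesting worker in $\mathcal U$ knows all terms but its own, and so obtains every piece it lacks. Repeating this $q$ times serves up to $q$ requests per worker at cost
\begin{equation}\label{eq:mn}
q\,\frac{K-r}{r+1}\le\frac N{\lfloor KS/N\rfloor}\le\frac{2N^2}{KS}.
\end{equation}
In particular $R(0,S)\le2N^2/(KS)$. With \eqref{eq:add} and Claim~\ref{cl:est}, this gives the upper bound in \eqref{eq:order}.

To reach the constant $\sqrt{2/\pi}$, we combine this delivery with the lazy rule. Fix $0<\varepsilon<1/2$, and put $\ell=\lceil\varepsilon/\sqrt p\rceil$ and $J=\lceil\varepsilon^{-2}\rceil$.

\noindent\underline{\textbf{Data Delivery:}} At time $t$, a point last sent uncoded at time $s$ has \textit{level} $\lceil(t-s)/\ell\rceil$. The initial placement counts as sending all points at time $0$. Let $\mathcal G_j$ be the set of workers with no crash in $[t-j\ell+1,t]$. A point of level $j$ is sent uncoded if $j>J$ or if its worker is outside $\mathcal G_j$. The other points of level $j$ are sent to their workers by the coded delivery above, with $\mathcal G=\mathcal G_j$.

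\noindent\underline{\textbf{Storage Update:}} Each worker keeps its batch and its shares in all points sent uncoded since its latest crash. A worker that has never crashed keeps all its shares.

A point of level $j$ has $s\ge t-j\ell$, so no worker in $\mathcal G_j$ has crashed after time $s$. These workers therefore hold their shares in it, and the coded deliveries are valid. By \eqref{eq:mn}, they cost at most $2JN^2/(KS)$ in total.

For $1\le i\le J\ell$, a point last sent uncoded $i$ iterations ago is sent uncoded with probability at most $\lceil i/\ell\rceil\ell p\le(i+\ell)p$. Hence each gap between its uncoded transmissions, given the earlier gaps, exceeds $j$ with probability at least $\prod_{i=1}^j(1-(i+\ell)p)^+\ge\theta_{j+\ell}$ for $0\le j\le J\ell$. As in Section~\ref{sec:lazy}, the gaps dominate independent, identically distributed variables. Their mean is at least
\[
\sum_{j=0}^{J\ell}\theta_{j+\ell}\ge Q-\ell-\int_{J\ell}^\infty e^{-pz^2/2}\,dz
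\ge Q-\ell-\frac1{pJ\ell}\ge Q-1-\frac{2\varepsilon}{\sqrt p}.
\]
Since $N^2/(KS)=N\sqrt p\,S_*/S$, we obtain, for all sufficiently small $p$,
\begin{equation}\label{eq:finite}
\frac{\Rau(f,S)}{N\sqrt p}\le\frac1{(Q-1)\sqrt p-2\varepsilon}+2J\,\frac{S_*}S.
\end{equation}

\subsection{Converse}

By Theorem~\ref{th:avg} and Claim~\ref{cl:est}, $R(f,S)\ge N/(Q+1)\ge N\sqrt p/4$. If $S>N/4$, then $N^2/(KS)<4N/K\le4N\sqrt p$, so the lower bound in \eqref{eq:order} follows.

For $S\le N/4$ we use a cut-set argument without crashes. Put $k=\lfloor N/(4S)\rfloor$ and $m=\lceil K/k\rceil$. Then $N/(8S)\le k\le K/4$, and hence $m\le5K/(4k)\le10KS/N$. The storage of $k$ fixed workers at time $t$, together with the next $m$ broadcasts, determines every point assigned to them in those $m$ iterations. Taking expectations,
\[
kS+\sum_{i=1}^m\mathbb E[R_{t+i}]\ge N\bigl(1-(1-k/K)^m\bigr)\ge N(1-e^{-1}).
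\]
Since $kS\le N/4$, averaging over $t$ gives
\begin{equation}\label{eq:cut}
R(0,S)\ge\frac{(3/4-e^{-1})N}m\ge\frac{N^2}{27KS}.
\end{equation}
This completes the proof of \eqref{eq:order}.

If $S/S_*\to0$, then eventually $S\le N/4$, and \eqref{eq:cut} gives $\Gamma/R(0,S)\le27\sqrt2\,S/S_*\to0$. The first asymptotic statement follows from \eqref{eq:add}.

Suppose instead that $S/S_*\to\infty$ and $p\to0$. The right side of \eqref{eq:finite} tends to $1/(\sqrt{\pi/2}-2\varepsilon)$. Letting $\varepsilon\to0$ and using \eqref{eq:main} proves the statement for $\Ra$ and $\Rau$. Finally, $\Gamma\le\Rwu(f,S)\le\Gamma+2N\sqrt p\,S_*/S$ and $\Gamma\sim N\sqrt{2p}$. This proves Theorem~\ref{th:all}.

\section{Conclusions}

When workers can crash, the storage update constraint imposes an overhead of order $\sqrt{fK}$ batches per iteration, however large the storage. We found the leading constant $\sqrt{2/\pi}$ for random shuffles over all codes, the exact floors under uncoded storage, and the storage scale at which the floor takes over from the crash-free tradeoff.

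Two constants remain undetermined. For worst-case shuffles with coded storage, our bounds place the leading constant of the floor between $\sqrt{2/\pi}$ and $\sqrt2$. For storage of the same order as $S_*$, we know the overhead for general $K$ only within a constant factor.

\end{document}
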